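# The Price of Stealth in Linear-Quadratic Deception

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller that deceives an observer must also avoid triggering the observer's sequential test. We determine what this costs, to second order in the horizon $T$ and over all causal randomized policies. The setting is a fully observed, time-invariant, stabilizable linear Gaussian system with a strictly convex quadratic cost, a known likelihood ratio test, and a binding limit on the probability of any alarm. Against a one-sided sequential probability ratio test, the optimal cost is an explicit linear term plus a term of order $\log T$, whose exact constant we find. This constant is approached by feeding the observer's statistic back into the controller. Every affine policy pays at least order $\sqrt T$ instead. Against a CUSUM test with threshold $b$, where $\log T\le b\le T^{o(1)}$, the second term has order $T/b^2$, and we again find its exact constant.

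## I. Introduction

The trajectory of a linear-quadratic (LQ) controller reveals information about its goals. Kim, Zhou, Benvenuti, Hu and Hale [1] proposed that a blue team counter this by steering toward a deceptive pattern, while a red team looks for that pattern with a sequential probability ratio test (SPRT). They reward deception by subtracting a multiple of the expected log-likelihood ratio from the cost. They then search for a multiplier, called the intensity, small enough that the resulting affine controller is rarely detected.

This leaves open how well a stealthy blue team can do. Detection depends on the whole path of the red team's statistic, and the blue team can compute that statistic and react to it. The optimal policy therefore need not be affine.

In this work, we minimize the cost of [1] over all causal policies, subject to a bound $\varepsilon$ on the probability that an alarm occurs at any time. We show that, to second order, this problem is equivalent to steering a scalar Brownian motion away from a barrier.

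### A. Summary of Contributions

The results hold under Assumption 1 below (stabilizability, strict convexity and a binding constraint), for fixed $\varepsilon\in(0,1)$ and $T\to\infty$. Stealth always refers to the specified test. The constants $\rho_c,\Delta,\sigma^2,\Theta$ come from Riccati and Lyapunov equations.

1. Against the one-sided SPRT with a fixed threshold, the optimal cost is
$$(\rho_c-\varepsilon\Delta)T+\tfrac32(1-\varepsilon)\Theta\log T+o(\log T).$$
The factor $3/2$ is the same for every system in the class (Theorem 1).
2. Against the same test, every stealthy affine policy exceeds the linear term by at least $c\sqrt T$. This includes policies with memory, time-varying gains and an initial random choice (Theorem 2).
3. Against CUSUM with $\log T\le b\le T^{o(1)}$, the linear term is unchanged and the second term is $(1-\varepsilon+o(1))\pi^2\sigma^2\Theta T/(2b^2)$ (Theorem 3).

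### B. Related Works

Expected log-likelihood ratios appear in LQ objectives in [1]–[3], where the optimal controls are affine. In [1], stealth is checked separately at each time, which is weaker than our joint constraint. Divergence-based limits on stealthy control are given in [4], [5]. They do not treat the alarm time of a sequential test, and [5] lists sequential supervisors as a further direction. Zero-alarm attacks on CUSUM [6] do feed back the detector's statistic, but there the attacker sees and cancels the current noise. Our blue team cannot.

Spending the tolerance $\varepsilon$ on an initial coin toss is a known device [5], [7], and our linear term is the one suggested by Lagrangian relaxation. Our contribution is the second term. Gaps of logarithmic and inverse-square order are known for online knapsacks [8] and buffered communication [9], and we are not aware of sharp counterparts for a monitored LQ system.

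The logarithmic transformation solves state-constrained diffusion problems in which the control cost is matched to the noise; see [10] and the work of Fleming and Day discussed there. It does not apply to our discrete-time problem, but it suggests our test functions. The numbers $3/2$ and $\pi^2/2$ are the classical ballot exponent and Dirichlet eigenvalue, which also govern the corrections in [11], [12]. Our averaging argument uses perturbed test functions [13].

### C. Notations

We write $|\cdot|$ for the Euclidean norm, $\|x\|_H^2=x^\top Hx$, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. A *quadratic* is a polynomial of degree at most two, and $Q^{(2)}$ is the homogeneous quadratic part of $Q$. A matrix is *stable* if its spectral radius is below one. We write $\mathbb E[X;\mathcal A]=\mathbb E[X\mathbb I_{\mathcal A}]$, $a\wedge b=\min\{a,b\}$ and $a^+=\max\{a,0\}$. For a function $\phi(t,d)$, primes denote derivatives in $d$.

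## II. Preliminaries and Problem Statements

### A. Dynamics and Sequential Tests

From a deterministic $x_0$, the state follows
$$x_{t+1}=Ax_t+B_\alpha\alpha_t+B_\beta\beta_t+w_t,\tag{1}$$
where the $w_t$ are i.i.d. $\mathcal N(0,W)$ and $W\succ0$. Put $u_t=(\alpha_t,\beta_t)$ and $B=[B_\alpha\ B_\beta]$. The matrix $B_\beta$ has full column rank, and we rescale $\beta$ so that $B_\beta^\top W^{-1}B_\beta=I$. Then $Y_t=B_\beta^\top W^{-1}w_t$ is standard Gaussian.

Let $\mathcal F_t$ be generated by $w_0,\dots,w_{t-1}$ and an independent private seed. A *policy* is any sequence of square-integrable, $\mathcal F_t$-measurable inputs $u_t$.

The deception pattern is $f(x)=Fx+f^d$. The red team tests $\mathsf H_0:\beta_t=0$ against $\mathsf H_1:\beta_t=f(x_t)$. Its log-likelihood ratio starts at $S_0=0$ and satisfies
$$S_{t+1}-S_t=q(x_t,u_t)+f(x_t)^\top Y_t,\qquad q(x,u)=f(x)^\top\beta-\tfrac12|f(x)|^2.\tag{2}$$
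If $B_\beta^\top W^{-1}B_\alpha=0$, as in [1], this statistic is computable from the states alone. Otherwise the red team also observes $\alpha$.

**Definition 1 (Sequential tests [14], [15]).** Given $b>0$, the alarm time is $\tau=\min\{t:G_t\ge b\}$. The *one-sided SPRT* uses $G_t=S_t$. The *CUSUM test* uses $G_t=S_t-\min_{s\le t}S_s$.

A red team that stopped for good on accepting $\mathsf H_0$ would restrict nothing afterward. The first test keeps watching, and the second restarts. Under $\mathsf H_0$ the process $e^{S_t}$ is a martingale. By Ville's inequality, the false-alarm probabilities up to time $T$ are at most $e^{-b}$ and $Te^{-b}$, respectively. We therefore keep $b$ fixed for the SPRT and take $b\ge\log T$ for CUSUM.

### B. Problem Statements

Let $r(x,u)$ and $g(x)\ge0$ be quadratics describing the primary task, and put $h_\theta=r-\theta q$. For a given weight $\lambda$ on deception, the cost of [1] is
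$$J(u)=\mathbb E\Big[\sum_{t<T}r(x_t,u_t)+g(x_T)-\lambda S_T\Big]=\mathbb E\Big[\sum_{t<T}h_\lambda(x_t,u_t)+g(x_T)\Big].\tag{3}$$
It accrues until time $T$, whether or not there is an alarm. Define
$$V_T=\inf\{J(u):\mathbb P(\tau\le T)\le\varepsilon\}.\tag{4}$$

**Problem 1.** Find $V_T$ to second order for the one-sided SPRT, together with policies that approach it.

**Problem 2.** Decide whether affine policies can do as well.

**Problem 3.** Find $V_T$ to second order for CUSUM.

## III. Blue Team Control Design

### A. Stationary Controllers

Suppose that $(A,B)$ is stabilizable and $h_\theta$ has a positive definite Hessian. Riccati theory [16] gives a stabilizing affine feedback $u^\theta$, a quadratic $\Phi_\theta\ge0$, a matrix $H_\theta\succ0$ and a number $\rho(\theta)$, all continuous in $\theta$, such that
$$h_\theta(x,u)+\mathbb E\Phi_\theta(Ax+Bu+w)-\Phi_\theta(x)=\rho(\theta)+\tfrac12\|u-u^\theta(x)\|_{H_\theta}^2.\tag{5}$$
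Thus $u^\theta$ is the stationary form of the controller of [1] at intensity $\theta$. Let $\bar q(\theta)$ be the stationary mean of $q$ under $u^\theta$. This is the drift of the red team's statistic.

**Assumption 1.** The pair $(A,B_\alpha)$ is stabilizable and $F\ne0$. There is $\lambda_c<\lambda$ such that $h_{\lambda_c}$ and $h_\lambda$ have positive definite Hessians and $\bar q(\lambda_c)=0<\bar q(\lambda)$.

The condition $\bar q(\lambda)>0$ says that the unconstrained optimum is eventually detected. The next lemma verifies the assumption for the model of [1], under the strict form of its well-posedness condition.

**Lemma 1.** *Consider*
$$\mathbf v_{t+1}=\mathbf v_t+\alpha_t+w^v_t,\qquad \mathbf p_{t+1}=\mathbf p_t+\mathbf v_t+\beta_t+w^p_t,$$
*with independent noises of covariances $\Sigma_z^2,\Sigma_y^2\succ0$. Let $2r=\|\alpha\|_{R_\alpha}^2+\|\beta\|_{R_\beta}^2+\|\mathbf v\|_{R_v}^2$ with positive definite weights, and let $f=F^b\mathbf v+F^c\mathbf p+f^d$ with $F^c$ invertible. If $\lambda>0$, $R_\beta\succ\lambda(\Sigma_y^2)^{-1}$ and $\bar q(\lambda)>0$, then Assumption 1 holds after rescaling $\beta$.*

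*Proof.* See Appendix B. ∎

### B. Fluctuation and Response of the Statistic

Assumption 1 is in force from now on. Write $\rho_c,\Phi,H,u^c$ for the objects in (5) at $\theta=\lambda_c$, and set
$$\mu=\lambda-\lambda_c,\qquad\Delta=\rho_c-\rho(\lambda).$$
We describe a policy by its deviation $z_t=H^{1/2}(u_t-u^c(x_t))$. Then
$$x_{t+1}=\bar Ax_t+\bar a+\bar Bz_t+w_t,\tag{6}$$
with $\bar A$ stable. Let $\mathcal P$ and $\langle\cdot\rangle$ be the transition operator and stationary mean of (6) when $z=0$. For every quadratic $Q$, the series $\Gamma_Q=\sum_{j\ge0}\mathcal P^j(Q-\langle Q\rangle)$ converges to a quadratic with $\Gamma_Q-\mathcal P\Gamma_Q=Q-\langle Q\rangle$.

Let $\Psi=\Gamma_Q$ for $Q(x)=q(x,u^c(x))$. The increment of $S_t+\Psi(x_t)$ is a quadratic $\zeta_t=\zeta(x_t,z_t,w_t)$. Since $\bar q(\lambda_c)=0$, its mean over $w$ vanishes at $z=0$. Hence
$$\mathbb E_w\zeta(x,z,w)=\ell(x)^\top z+\tfrac12z^\top Nz\tag{7}$$
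for an affine map $\ell$ and a symmetric matrix $N$. For the same reason $\zeta(x,0,w)$ is affine in $x$, so $\varsigma(x)=\mathbb E_w\zeta(x,0,w)^2$ is a quadratic. Define
$$\sigma^2=\langle\varsigma\rangle,\qquad\chi=\langle|\ell|^2\rangle,\qquad\Theta=\sigma^2/\chi.\tag{8}$$
Here $\sigma^2$ is the variance per step of the statistic, and $\chi$ measures how cheaply its drift can be changed.

**Lemma 2.** *The constants $\Delta$, $\sigma^2$ and $\chi$ are positive.*

*Proof.* See Appendix B. ∎

### C. Feedback from the Statistic

This subsection motivates the design; the proofs are in the Appendix. Call $D_t=b-G_t-\Psi(x_t)$ the *headroom*. The input
$$z_t=\eta_t\,\ell(x_t)\tag{9}$$
with small $\eta_t$ gives it an average drift of about $-\chi\eta_t$, at a cost of about $\chi\eta_t^2/2$. This suggests taking $\eta_t=\phi'(t,D_t)$, where $\phi$ solves a scalar Bellman equation with operator
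$$\mathcal H\phi=\partial_t\phi+\tfrac{\sigma^2}2\phi''-\tfrac\chi2(\phi')^2.\tag{10}$$

Against the SPRT, the headroom must stay positive. It should also be small at time $T$, because each unused unit costs $\mu$. The corresponding solution of $\mathcal H\phi=0$ is
$$\phi(t,d)=-\Theta\log d+\frac{d^2}{2\chi(T-t)}+\frac32\,\Theta\log(T-t).\tag{11}$$
The resulting drift, $\sigma^2/d-d/(T-t)$, is that of a Brownian excursion. The blue team builds up evidence of innocence and then spends it. Our policies use (9) with a regularized form of (11), a short opening phase, and a rarely used fallback.

## IV. The Stealthy Deception Problem

### A. The Sequential Probability Ratio Test

**Theorem 1 (The $\frac32\log T$ law).** *Let Assumption 1 hold, and fix $b>0$ and $\varepsilon\in(0,1)$. Against the one-sided SPRT, as $T\to\infty$,*
$$V_T=(\rho_c-\varepsilon\Delta)T+\tfrac32(1-\varepsilon)\Theta\log T+o(\log T).$$

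*Proof.* See Appendix C. ∎

Neither term depends on $b$, so no fixed tightening of the threshold helps the red team at this order.

### B. Affine Policies

Call a policy *affine* if, for each value of the seed, every $u_t$ is an affine function of $x_0,\dots,x_t$. This class contains the controllers of [1], all their versions with a prescheduled intensity, and all mixtures of these.

**Theorem 2 (Affine policies pay at least $\sqrt T$).** *In the setting of Theorem 1, there is $c>0$ such that, for all large $T$, every affine policy with $\mathbb P(\tau\le T)\le\varepsilon$ satisfies*
$$J(u)\ge(\rho_c-\varepsilon\Delta)T+c\sqrt T.$$

*Proof.* See Appendix D. ∎

### C. The CUSUM Test

A restarted test limits how much evidence of innocence can be stored. The headroom must now stay in a window of width about $b$.

**Theorem 3 (The $\pi^2$ law).** *Let Assumption 1 hold, fix $\varepsilon\in(0,1)$, and let $\log T\le b_T\le T^{o(1)}$. Against CUSUM with threshold $b_T$, as $T\to\infty$,*
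$$V_T=(\rho_c-\varepsilon\Delta)T+(1-\varepsilon+o(1))\,\frac{\pi^2\sigma^2\Theta}2\,\frac T{b_T^2}.$$

*Proof.* See Appendix E. ∎

For $b_T=\log(T/a)$, which guarantees false-alarm probability at most a fixed $a\in(0,1)$, restarting raises the second term from order $\log T$ to order $T/\log^2T$.

## V. A Closed-Form Example

Let $x_{t+1}=\beta_t+w_t$ be scalar, with $W=1$, $f(x)=x$, $r=\beta^2/2$, $g=0$ and $\lambda=6/7$. For $0<\theta<1$ we have $\Phi_\theta=Px^2/2$, where $P>0$ solves $P^2+(1-\theta)P=\theta(1-\theta)$. Also $\rho(\theta)=P/2$, $H_\theta=1+P$ and $u^\theta(x)=\theta x/(1+P)$.

The unconstrained optimum is $\beta=2x/3$, with $\rho(\lambda)=1/7$ and $\bar q(\lambda)=3/10$. The drift vanishes at $\lambda_c=2/3$, where $\beta=x/2$ and $\rho_c=1/6$. Here $\Psi=0$, $\chi=1$ and $\sigma^2=\Theta=4/3$. The linear term is $(\frac16-\frac\varepsilon{42})T$, and the remainder is as follows.

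| Test | Policies | Cost above the linear term |
|---|---|---|
| One-sided SPRT | all | $(2+o(1))(1-\varepsilon)\log T$ |
| One-sided SPRT | affine | at least $c\sqrt T$ |
| CUSUM | all | $(\frac{8\pi^2}9+o(1))(1-\varepsilon)T/b_T^2$ |

Before regularization, the control given by (9) and (11) is
$$\beta_t=\Big(\frac12-\frac1{b-S_t}+\frac{3(b-S_t)}{4(T-t)}\Big)x_t.$$

## VI. Conclusion

Under Assumption 1, we found the optimal cost of stealthy LQ deception to second order against the one-sided SPRT and against CUSUM. Against the SPRT, reaching this cost requires nonlinear feedback. Partial observation, time-varying patterns and red teams that run several tests at once are not covered. With several tests, we expect the scalar barrier problem to be replaced by a control problem in an orthant.

## Appendix

### A. Supporting Lemmas

A *scale* is a 1-Lipschitz function $t\mapsto n_t\ge n_*$ on $[0,T]$. Put
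$$m_t=n_t^{2/5},\qquad M_t=n_t^{9/20},\qquad m_*=n_*^{2/5}.$$
All statements below are for $n_*$ sufficiently large. The positive constants $c,C,C_p$ do not depend on $T$, $b$, $n_*$ or the policy.

A function $\phi:[0,T]\times\mathbb R\to\mathbb R$ is *slow* if $\phi,\phi',\phi''$ are locally Lipschitz and, almost everywhere,
$$|\phi'|\le Cm_t^{-1},\qquad|\phi''|\le Cm_t^{-2},\qquad|\phi'''|+|\partial_t\phi'|+|\partial_t\phi''|\le Cm_t^{-3}.$$
In that case $\mathcal H\phi(t,\cdot)$ is $Cm_t^{-3}$-Lipschitz.

The first lemma makes (10) rigorous for arbitrary policies.

**Lemma 3 (Averaging).** *Let $\phi$ be slow, let $t_0\le t_1\le T$ be deterministic, and let $\kappa\in[t_0,t_1]$ be a stopping time. Suppose $\|x_{t_0}\|_p\le C_p$ for all $p$. Let $D_t$ be adapted and integrable, with*
$$D_{t+1}=D_t-\zeta_t-j_t,\qquad0\le j_t\le|S_{t+1}-S_t|.$$
*Put $\eta_t=\phi'(t+1,D_t)$ and $e_t=z_t-\eta_t\ell(x_t)$. With unmarked sums taken over $t_0\le t<\kappa$,*
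$$\mathbb E\Big[\phi(\kappa,D_\kappa)-\phi(t_0,D_{t_0})+\tfrac12\sum|z_t|^2\Big]=\mathbb E\sum\Big[\tfrac12|e_t|^2+\int_t^{t+1}\mathcal H\phi(s,D_t)\,ds\Big]+O(\mathcal E),$$
*where*
$$\mathcal E=\sum_{t=t_0}^{t_1-1}m_t^{-3}+m_*^{-1}\,\mathbb E\Big[1+|x_\kappa|^2+\sum(|e_t|^2+j_t)\Big].$$
*Moreover, $\mathbb E\sum m_t^{-3}|x_t|^2\le C\mathcal E$.*

*Proof.* Since $|\eta_t|\le C/m_*$, the maps $x\mapsto\bar Ax+\eta_t\bar B\ell(x)$ contract a fixed norm by a fixed factor $\gamma\in(0,1)$. Define
$$\nu_t=1+|x_{t_0}|+\sum_{s=t_0}^t\gamma^{t-s}|w_s|,\qquad a_t=\sum_{s=t_0}^t\gamma^{t-s}|e_s|,\qquad R_t=\nu_t+a_t.$$
Then $\|\nu_t\|_p\le C_p$, the variable $a_t$ is $\mathcal F_t$-measurable, and $\sum a_t^2\le C\sum|e_t|^2$. Also
$$1+|x_t|+|x_{t+1}|+|z_t|+|w_t|\le CR_t,\qquad|z_t|\le a_t+CR_t/m_t.$$

Call a term *negligible* if its absolute value is at most $C[a_t^2(1+|w_t|^2)/m_t+\nu_t^6/m_t^3]$. The expected sum of negligible terms is $O(\mathcal E)$. Both $|z_t|^2/m_t$ and $|x_t|^2/m_t^3$ are negligible, which proves the last claim. So is any term bounded by
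$$C\min\Big\{\frac{R_t^2(1+|w_t|^2)}{m_t},\ \frac{R_t^6}{m_t^3}+\frac{R_t^3a_t}{m_t^2}\Big\}.\tag{12}$$
To see this, use the first entry when $a_t\ge\nu_t$. Otherwise use the second, together with $\nu_t^3a_t/m_t^2\le a_t^2/m_t+\nu_t^6/m_t^3$.

Let $\vartheta_t=\phi''(t+1,D_t)$ and $\zeta_t^0=\zeta(x_t,0,w_t)$. We have
$$|\zeta_t|+j_t\le CR_t^2,\qquad|\zeta_t-\zeta_t^0|\le CR_t|z_t|,\qquad|\zeta_t^0|\le CR_t(1+|w_t|).$$
Therefore the remainder
$$\phi(t+1,D_t-\zeta_t)-\phi(t+1,D_t)+\eta_t\zeta_t-\tfrac12\vartheta_t(\zeta_t^0)^2$$
obeys (12). The first entry follows from the bounds on $\phi'$ and $\phi''$, and the second from Taylor's theorem. The extra displacement $j_t$ changes $\phi$ by at most $Cj_t/m_t$. By (7),
$$\mathbb E\big[-\eta_t\zeta_t+\tfrac12\vartheta_t(\zeta_t^0)^2\mid\mathcal F_t\big]+\tfrac12|z_t|^2=\tfrac12|e_t|^2-\tfrac12\eta_t^2|\ell(x_t)|^2+\tfrac12\vartheta_t\varsigma(x_t)-\tfrac12\eta_tz_t^\top Nz_t,$$
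and the last term is negligible.

Next we replace $|\ell|^2$ and $\varsigma$ by their means. Let $(c_t,Q)$ be $(\eta_t^2,|\ell|^2)$ or $(\vartheta_t,\varsigma)$, with $c_T:=c_{T-1}$. Then $|c_t|\le Cm_t^{-2}$ and $|c_{t+1}-c_t|\le CR_t^2m_t^{-3}$. By the definition of $\Gamma_Q$,
$$c_t(Q(x_t)-\langle Q\rangle)=\mathbb E\big[c_t\Gamma_Q(x_t)-c_t\Gamma_Q(x_{t+1}-\bar Bz_t)\mid\mathcal F_t\big].$$
Replacing the last product by $c_{t+1}\Gamma_Q(x_{t+1})$ makes an error that obeys (12). The sum then telescopes to $O(m_*^{-2}\mathbb E[1+|x_\kappa|^2])$.

Finally, slowness gives
$$\phi(t+1,D_t)-\phi(t,D_t)+\tfrac{\sigma^2}2\vartheta_t-\tfrac\chi2\eta_t^2=\int_t^{t+1}\mathcal H\phi(s,D_t)\,ds+O(m_t^{-3}).$$
Summing these estimates proves the lemma. ∎

For lower bounds, let $\mathcal A=\{\tau\le T\}$ and define the *excess* of a policy by
$$X(u)=J(u)-\rho_cT+\Delta T\,\mathbb P(\mathcal A).$$

**Lemma 4 (Lower bound).** *Let $\phi$ be slow and $\Lambda\ge0$. Suppose $\mathcal H\phi(t,d)\ge\Lambda-Cm_t^{-3}$ for $d>0$ (SPRT) or for $0<d\le b$ (CUSUM). Put $\kappa=\tau\wedge T$, and define $e_t$ as in Lemma 3 from $D_t=b-G_t-\Psi(x_t)$. Then every policy satisfies*
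$$\begin{aligned}X(u)\ge{}&\phi(0,b)+\Lambda\mathbb E\kappa+c\,\mathbb E\sum_{t<\kappa}|e_t|^2-\mathbb E[\phi(\tau,0);\mathcal A]\\&+\mathbb E[\mu(b-G_T)-\phi(T,b-G_T);\mathcal A^c]-\mu b-C\Big(1+\sum_{t<T}m_t^{-3}\Big).\end{aligned}$$

*Proof.* **Step 1: after the alarm.** From any initial state and under any policy, let $E_j=\mathbb E\sum_{t<j}h_\lambda-j\rho(\lambda)$. By (5), $E_j\ge-\mathbb E\Phi_\lambda(x_j)$. Strict convexity gives $h_\lambda-\rho(\lambda)\ge c\Phi_\lambda-C$ with $c<1$. Hence $E_{j+1}\ge(1-c)E_j-C$, and so $E_j\ge-C/c$ for all $j$.

Apply this bound after time $\kappa$. Before $\kappa$, use $h_\lambda=h_{\lambda_c}-\mu q$ and (5). This gives
$$X(u)\ge\mathbb E\Big[\tfrac12\sum_{t<\kappa}|z_t|^2-\Phi(x_\kappa)-\mu S_\kappa+\Delta\tau\mathbb I_{\mathcal A}\Big]-C.\tag{13}$$

**Step 2: before the alarm.** Put $I_t=G_t-S_t\ge0$, $\delta S=S_\kappa-S_{\kappa-1}$ and $\Sigma_e=\sum_{t<\kappa}|e_t|^2$. On $\mathcal A$ we have $0\le G_\kappa-b\le\delta S$. Thus
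$$-S_\kappa\ge I_\kappa-b+(b-G_\kappa)^+-\delta S\,\mathbb I_{\mathcal A}.\tag{14}$$
For $t<\kappa$ and $s\in[t,t+1]$, the hypothesis at $d=b-G_t$ and the Lipschitz bound on $\mathcal H\phi$ give $\mathcal H\phi(s,D_t)\ge\Lambda-C(1+|x_t|^2)m_t^{-3}$. Apply Lemma 3 with $t_0=0$ and $j_t=I_{t+1}-I_t$. Then replace $D_0$ by $b$ and $D_\kappa$ by $(b-G_\kappa)^+$. We obtain
$$\begin{aligned}\mathbb E\,\tfrac12\sum_{t<\kappa}|z_t|^2\ge{}&\phi(0,b)-\mathbb E\phi(\kappa,(b-G_\kappa)^+)+\Lambda\mathbb E\kappa+\tfrac12\mathbb E\Sigma_e\\&-C\sum_{t<T}m_t^{-3}-\frac C{m_*}\mathbb E\big[1+|x_\kappa|^2+|\delta S|+\Sigma_e+I_\kappa\big].\end{aligned}\tag{15}$$

**Step 3: the last state and the overshoot.** We claim that, on every path,
$$\tfrac12\Sigma_e-\Phi(x_\kappa)-\mu\,\delta S\,\mathbb I_{\mathcal A}\ge c\Sigma_e-C\nu_{\kappa-1}^2.\tag{16}$$
Let $y_0=0$, $y_{t+1}=\bar Ay_t+\bar Be_t$ and $\upsilon_t=(\nabla u^c)y_t+H^{-1/2}e_t$. The homogeneous part of (5) reads
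$$\tfrac12|e_t|^2=h^{(2)}_{\lambda_c}(y_t,\upsilon_t)+\Phi^{(2)}(y_{t+1})-\Phi^{(2)}(y_t).$$
Summing gives
$$\tfrac12\Sigma_e-\Phi^{(2)}(y_\kappa)-\mu q^{(2)}(y_{\kappa-1},\upsilon_{\kappa-1})\mathbb I_{\mathcal A}=\sum_{t<\kappa}h^{(2)}_{\theta_t}(y_t,\upsilon_t),\tag{17}$$
where $\theta_t=\lambda_c$, except that $\theta_{\kappa-1}=\lambda$ on $\mathcal A$. Both Hessians are positive definite, so the right side is at least a positive multiple of $\Sigma_e$.

The difference $\xi_t=x_t-y_t$ obeys $\xi_{t+1}=\bar A\xi_t+\bar a+w_t+\eta_t\bar B\ell(\xi_t+y_t)$, and $|y_t|\le C\Sigma_e^{1/2}$ for $t\le\kappa$. With $\varrho=\nu_{\kappa-1}+\Sigma_e^{1/2}/m_*$, it follows that
$$|\xi_{\kappa-1}|+|\xi_\kappa|+|u_{\kappa-1}-\upsilon_{\kappa-1}|+|w_{\kappa-1}|\le C\varrho.$$
So the left sides of (16) and (17) differ by at most $C\varrho(\varrho+\Sigma_e^{1/2})$. For large $m_*$, Young's inequality gives (16). The same bounds give $|x_\kappa|^2+|\delta S|\le C(\Sigma_e+\nu_{\kappa-1}^2)$.

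**Step 4: conclusion.** Combine (13)–(16). The terms with factor $C/m_*$ are absorbed by $c\Sigma_e$, $\mu I_\kappa$ and $C\nu_{\kappa-1}^2$. It remains to note that
$$\mathbb E[C\nu_{\kappa-1}^2-\Delta\tau\mathbb I_{\mathcal A}]\le C\,\mathbb E\nu_{T-1}^2+\sum_{t=1}^T\mathbb E(C\nu_{t-1}^2-\Delta t)^+,$$
which is bounded because $\Delta>0$ and $\|\nu_t\|_p\le C_p$. ∎

Our upper bounds use two modes of operation, which we call cruise and retreat.

*Cruise.* Fix a slow $\phi$ and times $t_0<t_1$ with $\sum_{t=t_0}^{t_1}n_t^{-5}\le1$ and $\|x_{t_0}\|_p\le C_p$ for all $p$. Fix a deterministic *corridor* $[d_t^-,d_t^+]$ whose ends move by at most 1 per step. Its two *layers* consist of its points within $M_t$ of the respective ends. We require an inward drift there:
$$\pm\big(\chi\phi'(t+1,d)+d^\pm_{t+1}-d^\pm_t\big)\ge c/m_t\quad\text{for $d$ in the layer at }d_t^\pm.\tag{18}$$
Let $D_{t_0}$ be integrable and $\mathcal F_{t_0}$-measurable, and let $D_{t+1}=D_t-\zeta_t$. Let $\mathcal S\in\mathcal F_{t_0}$ be an event on which $|x_{t_0}|\le n_{t_0}^{0.01}$ and $D_{t_0}$ lies in the corridor but in neither layer.

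On $\mathcal S$, apply (9) with $\eta_t=\phi'(t+1,D_t)$. Stop at the first time $\kappa$ at which $D_t$ is outside the corridor, or $|x_t|>n_t^{0.01}$, or $t=t_1$. Off $\mathcal S$, put $\kappa=t_0$.

**Lemma 5 (Cruise).** *For all $p$ and $t_0<t<t_1$, we have $\mathbb P(\kappa=t)\le C_pn_t^{-p}$ and $\|x_\kappa\|_p\le C_p$. If $\hat D$ is the point of $[d^-_\kappa,d^+_\kappa]$ nearest to $D_\kappa$, then*
$$\begin{aligned}\mathbb E\sum_{t_0\le t<\kappa}(h_\lambda-\rho_c)\le{}&\mathbb E\big[\phi(t_0,D_{t_0})-\phi(\kappa,\hat D)+\mu(\hat D-D_{t_0});\mathcal S\big]\\&+\mathbb E\sum_{t_0\le t<\kappa}\int_t^{t+1}\mathcal H\phi(s,D_t)\,ds+C\Big(1+\sum_{t=t_0}^{t_1-1}m_t^{-3}\Big).\end{aligned}$$

*Proof.* To bound $\mathbb P(\kappa=t)$, we may let the feedback (9) run until $t_1$ on every path. Then $e_i=0$ and $R_i=\nu_i$, so the event $|x_t|>n_t^{0.01}$ has probability at most $C_pn_t^{-p}$.

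Let $Z_{s,t}=D_t-D_s+\chi\sum_{i=s}^{t-1}\eta_i$ and $\Gamma=\Gamma_{|\ell|^2}$. By (7) and $|\eta_{i+1}-\eta_i|\le C\nu_i^2m_i^{-2}$ (with $\eta_T:=\eta_{T-1}$), we can write $Z_{i,i+1}$ as the sum of three terms:

- the telescoping term $\eta_{i+1}\Gamma(x_{i+1})-\eta_i\Gamma(x_i)$;
- a martingale difference with bounded moments;
- a remainder $O(\nu_i^4m_i^{-2})$.

For $0<t-s\le n_t/2$, Burkholder's inequality gives
$$\|Z_{s,t}\|_p\le C_p\big(\sqrt{t-s}+(t-s)m_t^{-2}\big)\le C_p\sqrt{t-s}.$$
Use Markov's inequality with a high moment and a union bound. Outside an event of probability $C_pn_t^{-p}$, all such $s\ge t_0$ satisfy
$$|Z_{s,t}|\le n_t^{0.01}\sqrt{t-s},\qquad|D_{s+1}-D_s|\le n_t^{0.01}.\tag{19}$$

Suppose that $\mathcal S$ and (19) hold, and that $D$ first leaves the corridor at time $t$ through its lower end. Then $D_{t-1}$ is in the lower layer. Let $s\ge t-n_t/4$ be minimal such that $D_s,\dots,D_{t-1}$ are all in that layer. Note that $s>t_0$. Either $t-s\ge n_t/4-1$, or $D_{s-1}$ is above the layer and hence $D_s-d_s^-\ge M_t/2$. In both cases (18) gives
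$$-Z_{s,t}\ge D_s-d_s^-+c(t-s)/m_t\ge c'\,n_t^{0.025}\sqrt{t-s}.$$
The second case uses the arithmetic-geometric mean inequality and $M_t/m_t=n_t^{0.05}$. This contradicts (19). The upper end is symmetric, so the bound on $\mathbb P(\kappa=t)$ follows.

Summing over the values of $\kappa$ and using Cauchy–Schwarz now gives $\|\nu_{\kappa-1}\mathbb I_{\mathcal S}\|_p\le C_p$. Hence $\|x_\kappa\|_p\le C_p$ and $\mathbb E[|D_\kappa-\hat D|;\mathcal S]\le C$. By (5), the expected cost to be bounded equals
$$\mathbb E\Big[\tfrac12\sum_{t_0\le t<\kappa}|z_t|^2+\mu(D_\kappa-D_{t_0})+(\Phi-\mu\Psi)(x_{t_0})-(\Phi-\mu\Psi)(x_\kappa)\Big].$$
Lemma 3 with $e_t=j_t=0$ completes the proof. ∎

*Retreat.* Fix $K_\alpha$ with $A+B_\alpha K_\alpha$ stable. Let $\hat f_t=f(x_t)/|f(x_t)|$, or a fixed unit vector if $f(x_t)=0$. *Retreat at level $K\ge0$* means $\alpha_t=K_\alpha x_t$ and $\beta_t=-K\hat f_t$. A *$(k,K)$-reset* is $k$ steps of retreat at level $K$ followed by $k$ steps at level $0$. Under every policy, $\hat f_t^\top Y_t$ is standard normal.

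**Lemma 6 (Retreat).** *There is $c_1>0$ such that the following hold.*

*(a) A step of retreat at level $K$ with $\hat f_t^\top Y_t\le K$ lowers $S$ by at least $\frac12|f(x_t)|^2$.*

*(b) Under every policy, $\mathbb P\big(\sum_{t=s}^{s+k-1}\frac12|f(x_t)|^2\le c_1k\big)\le Ce^{-c_1k}$.*

*(c) During retreat at level $0$ from time $s$, the probability that $S_t-S_s$ ever reaches $y>0$ is at most $e^{-y}$.*

*Proof.* Part (a) follows from (2). For (b), given $\mathcal F_t$, the vector $f(x_{t+1})$ is Gaussian with covariance $FWF^\top\ne0$. Hence
$$\mathbb E\big[e^{-|f(x_{t+1})|^2/2}\mid\mathcal F_t\big]\le\det(I+FWF^\top)^{-1/2}=:e^{-2c_1}.$$
Iterate this and apply Markov's inequality. Part (c) is Ville's inequality for the martingale $e^{S_t-S_s}$. ∎

Put $K_T=\sqrt{6\log T}$ and $\mathcal G=\{\hat f_t^\top Y_t\le K_T\text{ for all }t<T\}$, so that $\mathbb P(\mathcal G^c)\le T^{-2}$. On $\mathcal G$, retreat at level $K_T$ never raises $G_t$. If $n_*\ge(\log T)^{3/2}$, then on $\mathcal G$ every cruise step satisfies
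$$|\Psi(x_t)|+(S_{t+1}-S_t)^+\le C(n_t^{0.02}+K_Tn_t^{0.01})\le Cn_t^{0.35}=o(M_t).\tag{20}$$

**Lemma 7 (Mixing).** *If a policy has $\mathbb P(\mathcal A)\le\bar p\le\varepsilon$ and $J\le(\rho_c-\bar p\Delta)T+\Xi$, then*
$$V_T\le(\rho_c-\varepsilon\Delta)T+\frac{1-\varepsilon}{1-\bar p}\,\Xi+C.$$

*Proof.* Use this policy with probability $(1-\varepsilon)/(1-\bar p)$. Otherwise use $u^\lambda$, which costs at most $(\rho_c-\Delta)T+C$. The mixture avoids an alarm with probability at least $1-\varepsilon$ and satisfies the stated cost bound. ∎

### B. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* The double integrator is controllable from $\alpha$, and $F\neq0$. With $\Sigma=\Sigma_y^2$,
$$2h_\theta=\|\alpha\|_{R_\alpha}^2+\|\mathbf v\|_{R_v}^2+\|\beta\|^2_{R_\beta-\theta\Sigma^{-1}}+\theta\|\beta-f\|^2_{\Sigma^{-1}}.$$
This has a positive definite Hessian for $0<\theta\le\lambda$, because $F^c$ is invertible.

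Let $\rho_0$ be the optimal average cost of the velocity subsystem. The last two terms dominate a positive multiple of $|f|^2$, so $\rho(\lambda)>\rho_0$. Now combine the optimal velocity feedback with $\beta=-s\mathbf p$ for small $s>0$. In stationarity $\mathbb E|\mathbf p|^2=O(1/s)$, so $\mathbb Er=\rho_0+O(s)$. Hence $\limsup_{\theta\downarrow0}\rho(\theta)\le\rho_0$.

Evaluating $h_\lambda$ under $u^\theta$ gives $\rho(\lambda)\le\rho(\theta)-(\lambda-\theta)\bar q(\theta)$. So $\bar q(\theta)<0$ for small $\theta>0$. By continuity, $\bar q$ vanishes at some $\lambda_c\in(0,\lambda)$. ∎

*Proof of Lemma 2.* Averaging (5) at $\theta=\lambda$ under $u^c$ gives $\Delta=\frac12\langle\|u^c-u^\lambda\|^2_{H_\lambda}\rangle$. The two feedbacks have different drifts and the stationary law is nondegenerate, so $\Delta>0$.

The $ww$ and $wx$ blocks of the Hessian of $\zeta(x,0,w)$ are
$$\nabla^2\Psi\qquad\text{and}\qquad W^{-1}B_\beta F+(\nabla^2\Psi)\bar A.\tag{21}$$
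They cannot both vanish, since $F\ne0$. Hence $\sigma^2>0$.

In any stationary regime with finite second moments, (5) and (7) give
$$\rho(\lambda)\le\mathbb Eh_\lambda=\rho_c+\mathbb E\big[\tfrac12z^\top(I-\mu N)z-\mu\ell(x)^\top z\big].$$
If $\chi=0$, then $\ell\equiv0$, and taking large constant $z$ shows that $I-\mu N\succeq0$. The regime generated by $u^\lambda$ then gives $\rho(\lambda)\ge\rho_c$, contradicting $\Delta>0$. ∎

### C. Proof of Theorem 1

**The test function.** Use the scale $n_t=n_*+t\wedge(T-t)$, and put $\bar n_t=n_*+T-t\ge n_t$. Define two $C^2$ profiles:

- $\psi_1(y)=-\log y$ for $y\ge1$, and $\psi_1''(y)=y^+$ for $y\le1$;
- $\psi_2(0)=\psi_2'(0)=0$ and $\psi_2''(y)=1\wedge(3-|y|)^+$.

For a fixed $\omega>0$ with $\omega\ne1$, let $\Theta_\omega=(\omega^2+\omega/2)\Theta$ and
$$\psi(t,d)=\omega\Theta\big[\psi_1(d/m_t)-\log m_t\big]+\frac\omega\chi\,\bar n_t^{1/5}\psi_2(d/\bar n_t^{3/5})+\Theta_\omega\log\bar n_t.$$
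Constants may now depend on $\omega$. The first three derivatives of the profiles are bounded, as are $y\psi_i''$ and $y\psi_i'''$. Also $|\dot m_t|\le n_t^{-0.6}$ and $|\dot M_t|\le n_t^{-0.55}$. It follows that $\psi(t,d+m_t)$ and $\psi(t,d-3M_t)$ are slow. We claim that
$$\mathcal H\psi\ge c(\psi')^2\quad\text{for }d\ge m_t,\quad\text{if }\omega<1,\tag{22}$$
$$\mathcal H\psi\le-c(\psi')^2\quad\text{for }-3M_t\le d\le2n_t^{3/5},\quad\text{if }\omega>1.\tag{23}$$

Put $y=d/\bar n_t^{3/5}$ and write $\psi'=P_2-P_1$, where
$$P_1=-\frac{\omega\Theta}{m_t}\psi_1'(d/m_t),\qquad P_2=\frac\omega\chi\bar n_t^{-2/5}\psi_2'(y).$$
For $d\ge m_t$ we have $P_1=\omega\Theta/d$. Using $\sigma^2=\chi\Theta$, we find
$$\mathcal H\psi=\frac\chi2\Big(\frac1\omega-1\Big)(P_1^2+P_2^2)+\frac\omega\chi\bar n_t^{-4/5}E(y)+\Big[\chi P_1P_2+\frac{\omega\Theta\psi_2''(y)}{2\bar n_t}-\frac{\Theta_\omega}{\bar n_t}\Big],$$
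where $E=\frac35y\psi_2'-\frac15\psi_2-\frac12(\psi_2')^2$.

For $y\le2$, both $E$ and the bracket vanish. This proves (22) and (23) in that range.

For $y\ge0$, the inequality $\psi_2'\le y$ gives
$$E'=\tfrac25\psi_2'+\psi_2''\big(\tfrac35y-\psi_2'\big)\ge\tfrac25\psi_2'(1-\psi_2'')\ge0,$$
so $E\ge0$. For $y>2$ the bracket is at least $-\Theta_\omega/\bar n_t$, while $P_2^2\ge c\bar n_t^{-4/5}$. This completes (22).

For $-3M_t\le d\le m_t$, we have $\psi_1''\le1\le(\psi_1')^2$ at $d/m_t$, and $|P_2|\le CM_t/n_t$. The time derivative of $\psi$ and all terms involving $\psi_2$ are $O(n_t^{-0.95})$. Thus
$$\mathcal H\psi\le-\tfrac\chi2(1-1/\omega)P_1^2+O(n_t^{-0.95}).$$
Since $P_1^2\ge cn_t^{-0.8}$ and $P_2=o(P_1)$, this completes (23).

**Lower bound.** Take $\omega<1$, fix $n_*$ large, and let $\phi(t,d)=\psi(t,d+m_t)$. For $d>0$, (22) gives
$$\mathcal H\phi=\mathcal H\psi+\dot m_t\psi'\ge-C\dot m_t^2\ge-Cm_t^{-3}.$$
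Moreover $\sum_tm_t^{-3}=O(1)$. As $T\to\infty$, uniformly in $t$ and $d>0$,
$$\phi(0,b)=\Theta_\omega\log T+O(1),\qquad\phi(t,0)\le\Theta_\omega\log T+O(1),\qquad\phi(T,d)\le\mu d+O(1).$$
Lemma 4 with $\Lambda=0$ yields
$$J(u)\ge\big(\rho_c-\mathbb P(\mathcal A)\Delta\big)T+\big(1-\mathbb P(\mathcal A)\big)\Theta_\omega\log T-O(1).$$
The right side decreases in $\mathbb P(\mathcal A)$, so we may replace $\mathbb P(\mathcal A)$ by $\varepsilon$. Since $\Theta_\omega\to\frac32\Theta$ as $\omega\uparrow1$, the lower bound follows.

**Upper bound: the policy.** Take $\omega>1$ and set
$$n_*=(\log T)^{3/2},\qquad k=\lceil n_*^{1/2}\rceil,\qquad t_0=2k,\qquad t_1=T.$$
Use $\phi(t,d)=\psi(t,d-3M_t)$, $D_t=b-S_t-\Psi(x_t)$ and the corridor $[M_t,n_t^{3/5}]$. The policy has three stages.

1. Perform a $(k,2\sqrt{\log k})$-reset. Let $\mathcal S$ be the event that no alarm has occurred, $|x_{t_0}|\le n_{t_0}^{0.01}$, and $D_{t_0}$ is in the corridor but in neither layer.
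2. Cruise until $\kappa$.
3. If $\kappa\le T/2$, use $u^\lambda$ until time $T$. Otherwise retreat at level $K_T$ until time $T$.

We check (18). In the lower layer $d-3M_{t+1}<0$, so $\phi'\le-c/m_t$, while the lower end moves by $o(1/m_t)$. In the upper layer there are two cases.

- If $t+1\le T/2$, the upper end rises by $(\frac35+o(1))/m_t$, and $\chi\phi'\ge-Cn_t^{-3/5}$.
- Otherwise the upper end falls by at most $(\frac35+o(1))/m_t$, and $\chi\phi'=(\omega+o(1))/m_t$.

So (18) holds.

**Upper bound: stealth.** During the reset, stability gives $\|x_t\|_p\le C_p\sqrt{\log k}$ and $\|x_{t_0}\|_p\le C_p$. By Lemma 6, with probability tending to one, $S$ is nonincreasing in the first half of the reset, reaches $-c_1k$ or lower, and stays below $-c_1k/2$ in the second half. Also $M_{t_0}=o(k)$ and $\mathbb E|S_{t_0}|\le Ck\log k=o(n_*^{3/5})$. Hence $\mathbb P(\mathcal S)\to1$. By Lemma 5,
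$$\bar p:=\mathbb P(\kappa\le T/2)+T^{-2}\to0.$$
On $\mathcal G\cap\{\kappa>T/2\}$ there is no alarm. Indeed, $\mathcal S$ holds, each cruise step has $S_{t+1}\le b-M_t+o(M_t)$ by (20), and the final retreat does not raise $S$. Thus $\mathbb P(\mathcal A)\le\bar p$.

**Upper bound: cost.** We subtract $\rho_c$ from the cost of each step. The first stage then contributes $O(k\log k)=o(\log T)$.

In the second stage, (23) gives $\mathcal H\phi(s,D_t)\le C\dot M_s^2\le Cn_t^{-1.1}$, which has bounded sum. In the corridor, $|\phi(t,d)-\Theta_\omega\log\bar n_t|\le Cn_t^{1/5}$. Lemma 5 gives $\mathbb En_\kappa^{3/5}\le Cn_*^{3/5}$, and bounds this stage by
$$\Theta_\omega\log T+Cn_*^{3/5}=\Theta_\omega\log T+O\big((\log T)^{9/10}\big).$$

Given $\mathcal F_\kappa$, the third stage and the terminal cost contribute at most
$$C(1+|x_\kappa|^2)-\Delta(T-\kappa)\mathbb I_{\{\kappa\le T/2\}}+CK_T^2(T-\kappa)\mathbb I_{\{\kappa>T/2\}}.$$
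We have $\kappa\wedge(T-\kappa)\le n_\kappa$ and $K_T^2\le n_*$. By Lemma 5, the expectation is at most $-\Delta T\,\mathbb P(\kappa\le T/2)+\Delta t_0+C$.

Altogether $J\le(\rho_c-\bar p\Delta)T+(\Theta_\omega+o(1))\log T$. Apply Lemma 7 and let $\omega\downarrow1$. ∎

### D. Proof of Theorem 2

Here constants may depend on $b$ and $\varepsilon$. Lemma 4 with $\phi=0$, $\Lambda=0$ and $n_t\equiv T$ shows that every policy satisfies
$$X(u)+C\ge c\,\mathbb E\Big[\sum_{t<T}|z_t|^2+|b-S_T|;\ \mathcal A^c\Big]\ge0.\tag{24}$$
First consider an affine policy that does not use the seed and has $\mathbb P(\mathcal A^c)\ge\varepsilon_0:=(1-\varepsilon)/2$.

The Carbery–Wright inequality [17] states that a nonzero quadratic $Q$ of a Gaussian vector satisfies $\mathbb P(|Q|\le s\|Q\|_2)\le C\sqrt s$ for all $s>0$, with $C$ independent of the dimension. It follows that $\mathbb E[|Q|;\mathcal A^c]\ge c\|Q\|_2$. Both $\sum|z_t|^2$ and $b-S_T$ are quadratics in the noise. With $E_z=\mathbb E\sum_{t<T}|z_t|^2$, (24) therefore gives
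$$X(u)+C\ge c\,\big(E_z+\|b-S_T\|_2\big).\tag{25}$$

Stack the noises and deviations into vectors $\mathbf w$ and $\mathbf z$. Then $\mathbf z=\mathcal K\mathbf w+\mathbf z^0$ with $\|\mathcal K\|_F^2\le CE_z$. Since $\bar A$ is stable, $S_T$ is a quadratic in $(\mathbf w,\mathbf z)$ whose Hessian $\mathcal M$ has operator norm at most $C$. After substituting for $\mathbf z$, its Hessian in $\mathbf w$ is
$$\mathcal M_{ww}+\mathcal M_{wz}\mathcal K+\mathcal K^\top\mathcal M_{zw}+\mathcal K^\top\mathcal M_{zz}\mathcal K.$$
Because $W\succ0$, the variance of a quadratic in $\mathbf w$ is at least $c$ times the squared Frobenius norm of its Hessian. Hence
$$\|b-S_T\|_2\ge c\|\mathcal M_{ww}\|_F-C(1+E_z).\tag{26}$$

At $\mathbf z=0$ we have $S_T=\sum_t\zeta(x_t,0,w_t)+\Psi(x_0)-\Psi(x_T)$. The $(t,t)$ and $(t,t-1)$ blocks of the Hessian of the sum are the matrices in (21), which are not both zero. The Hessian of $\Psi(x_T)$ has bounded rank and norm. Thus $\|\mathcal M_{ww}\|_F\ge c\sqrt T-C$. By (25) and (26), $X(u)\ge c\sqrt T-C$.

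For a general affine policy with $\mathbb P(\mathcal A)\le\varepsilon$, condition on the seed. With probability at least $\varepsilon_0$, the conditional probability of $\mathcal A^c$ is at least $\varepsilon_0$, and the bound just proved applies. For all other seeds, (24) gives $X\ge-C$. Averaging gives $X(u)\ge c\sqrt T-C$. Finally, $J(u)\ge(\rho_c-\varepsilon\Delta)T+X(u)$. ∎

### E. Proof of Theorem 3

Write $b=b_T$ and use the constant scale $n_t\equiv n_*=b^2$, so that $m=b^{4/5}$ and $M=b^{9/10}$. On an interval $[d_1,d_2]$ of length $(1+o(1))b$, define
$$\phi(d)=-\Theta\log\sin\frac{\pi(d-d_1+m)}{d_2-d_1+2m}.$$
Extend $\phi$ as a $C^2$ function by letting $\phi''$ decrease linearly to zero over a distance $m$ on each side, and vanish beyond. This function is slow. Since $\csc^2-\cot^2=1$, on $[d_1,d_2]$ it satisfies
$$\mathcal H\phi=\Lambda:=\frac{\pi^2\sigma^2\Theta}{2(d_2-d_1+2m)^2}=(1+o(1))\frac{\pi^2\sigma^2\Theta}{2b^2}.$$
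Outside the interval, $\phi''$ is smaller and $|\phi'|$ is larger than at the endpoints, so $\mathcal H\phi\le\Lambda$. Also $\phi'\le-c/m$ for $d\le d_1$, and $\phi'\ge c/m$ for $d\ge d_2$.

**Lower bound.** Take $[d_1,d_2]=[0,b]$, on which $0\le\phi\le C\log b$. A policy with $\mathbb P(\mathcal A)\le\varepsilon$ has $\mathbb E(\tau\wedge T)\ge(1-\varepsilon)T$. Lemma 4 gives
$$X(u)\ge(1-\varepsilon)\Lambda T-Cb-CTb^{-12/5}.$$
Both errors are $o(T/b^2)$, and $J(u)\ge(\rho_c-\varepsilon\Delta)T+X(u)$.

**Upper bound: the policy.** Take $[d_1,d_2]=[5M,b+M]$ and the corridor $[4M,b+2M]$, so that (18) holds. Divide time into blocks of length $T_b=\lceil b\rceil^8$, and put $k=\lceil b\rceil^2$. In a complete block ending at $t_1$, proceed as follows.

1. Perform a $(k,K_T)$-reset, ending at time $t_0$. Let $\mathcal S$ be the event that $|x_{t_0}|\le n_*^{0.01}$ and $S_{t_0}-\min_{t_0-k\le s\le t_0}S_s\le M$.
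2. Cruise until $\kappa$, with $D_t=b-(S_t-S_{t_0})-\Psi(x_t)$. On $\mathcal S$, $D_{t_0}=b+o(M)$ lies in neither layer.
3. Retreat at level $K_T$ from $\kappa$ to $t_1$.

In the last, incomplete block, retreat at level $K_T$.

The input always differs from $(K_\alpha x_t,0)$ by at most $C\sqrt b$. Hence $\|x_t\|_p\le C_p\sqrt b$ at all times. After the $k$ steps at level $0$, we have $\|x_{t_0}\|_p\le C_p$, uniformly over the blocks. Lemmas 5 and 6(c) then give $\mathbb P(\kappa<t_1)\le C_pb^{-p}$ for every $p$.

**Upper bound: stealth.** Work on $\mathcal G$, in a block with no earlier alarm. By Lemma 6(a) and (b), the first half of the reset brings $G$ to zero, except with probability $Ce^{-c_1k}$. By Lemma 6(c), the second half then raises an alarm with probability at most $ke^{-b}\le k/T$.

If neither failure occurs, then $G_{t_0}\le M$ on $\mathcal S$. The corridor has width $b-2M$, so for $t_0\le t<\kappa$, (20) gives
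$$G_{t+1}\le G_{t_0}+\max_{t_0\le s\le t}(S_t-S_s)+(S_{t+1}-S_t)^+\le M+(b-2M)+o(M)<b.$$
The third stage and the incomplete block do not raise $G$. Summing over the blocks gives $\mathbb P(\mathcal A)\le\bar p:=T^{-2}+Cb^{-6}$.

**Upper bound: cost.** Again subtract $\rho_c$ from the cost of each step. Every step has cost of $L^2$ norm at most $Cb$. So the reset contributes $O(b^3)$ per block, and the third stage contributes at most $CT_b\,b\,\mathbb P(\kappa<t_1)^{1/2}=O(1)$. By Lemma 5, the cruise contributes at most $\Lambda T_b+Cb+CT_bb^{-12/5}$. The total per block is therefore at most $(1+o(1))\Lambda T_b$.

The incomplete block and the terminal cost contribute $O(b^9)=o(T/b^2)$. Since also $\bar pT=o(T/b^2)$,
$$J\le(\rho_c-\bar p\Delta)T+(1+o(1))\Lambda T.$$
Lemma 7 completes the proof. ∎
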